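# States of large stabilizer nullity that have the fewest Pauli coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denzler, Varona, Guaita and Carrasco showed that real Clifford rotations of the $W$ state are efficiently cross-device verifiable, although they have almost no Pauli stabilizers. In this paper, we prove that their example is extremal. Let a pure $n$-qubit state have stabilizer nullity $\nu$ and $2^nK$ nonzero Pauli expectation values. For every $\nu$ above an absolute constant we show that $K\ge\nu(\nu+1)/4+1-O(\nu^{-1/2})$. When $\nu$ is also odd we find the exact minimum of $K$, and $W_{\nu+1}$ is the only minimizer up to Clifford unitaries and ancillas. The quadratic scaling survives approximation: if $2^nK$ Pauli operators carry all but $\epsilon$ of the Pauli distribution, the state is within infidelity $O(\sqrt\epsilon)$ of one with nullity $O(\sqrt K/\epsilon^2)$. Consequently, at a sufficiently small fixed error, their protocol rDIPE needs $\Omega(\nu^2)$ copies on every real pure state that is a constant distance from all states of nullity below $\nu$. On their family its copy complexity is then $\Theta(n^2)$.

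## I. Introduction

Two laboratories that can only communicate classically need exponentially many copies to estimate the overlap of generic quantum states [1]. Pauli sampling avoids this cost for states whose Pauli expectation values are typically large [2]. Stabilizer states are the simplest such states, and one would like to know how far from them the method reaches.

Denzler, Varona, Guaita and Carrasco [3] showed that it reaches the family CW, obtained by applying real Clifford unitaries to the $W$ state. Their protocol, rDIPE, is efficient on CW because all nonzero Pauli expectation values have modulus $\Omega(1/n)$. They also showed that approximating these states takes $\Omega(n)$ $T$ gates. That proof counts stabilizers, so the quantity it bounds is the stabilizer nullity $\nu$ [4]. Nullity also governs the cost of learning doped stabilizer states [5].

In this work, we ask whether a better family exists. Can a state have more nullity than the $W$ state at the same verification cost? We first show that the cost of rDIPE is controlled by the normalized Pauli rank $K$, the number of nonzero Pauli expectation values divided by $2^n$. We then prove that, at large nullity, every pure state with nearly minimal $K$ is a $W$ state with possibly unequal amplitudes, up to Clifford unitaries and ancillas. Finally, we prove an approximate version with the same exponent. It gives a lower bound on the cost of rDIPE that CW attains up to a constant factor. The structural results hold for all pure states, real or complex.

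It was known that $K=1$ exactly when $\nu=0$ [6], and that $K\le2^\nu$ [7]. Our inequality runs in the opposite direction. The closest results in that direction are the inverse theorems of Refs. [8–10], which use the polynomial Freiman–Ruzsa theorem [11] and give overlap $1/\mathrm{poly}(K)$ with some stabilizer state. That line of work has led to polynomial-time tomography for states of polynomial stabilizer extent [12], a class that contains CW. However, neither stabilizer fidelity nor extent bounds nullity: the state proportional to $|0\rangle^{\otimes n}+|+\rangle^{\otimes n}$ has nullity $n$.

There are two classical relatives of our problem. Sanyal proved that a Boolean function of Fourier sparsity $s$ has Fourier dimension $O(\sqrt s\log s)$ [13]. Even-Zohar, following Green and Tao, determined how large the span of a set of small doubling in $\mathbb F_2^n$ can be [14]. Affinely independent sets, such as the support of $W_n$, are extremal there. To identify the extremal quantum states we need a stability statement, which we obtain by adapting Woodruff's argument for three-query locally decodable codes [15].

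Our results have two limitations. Upper bounds on nullity are not upper bounds on $T$ count. Also, the lower bound on copies concerns rDIPE and not arbitrary protocols.

## II. The rDIPE algorithm and the Pauli rank

We label the Hermitian Pauli operators by $v=(u,z)\in\mathbb F_2^{2n}$, with $P_v\propto X^uZ^z$, and call $u$ the $X$-part. For a pure state $\psi$, let $a_v=\langle\psi|P_v|\psi\rangle$. The Pauli distribution and its cumulative distribution function are
$$
p_\psi(v)=a_v^2/2^n,\qquad F_\psi(t)=p_\psi\{v:a_v^2\le t\}.
$$
Fidelity means squared overlap, logarithms are binary, and $C,C_0$ denote absolute constants.

**Definition 1.** The normalized Pauli rank and the stabilizer nullity of $\psi$ are
$$
K(\psi)=2^{-n}|\{v:a_v\ne0\}|,\qquad \nu(\psi)=n-\log|\{v:|a_v|=1\}|.
$$
Two states are *equivalent* if they are related, up to a phase, by a Clifford unitary after appending qubits in the state $|0\rangle$.

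Equivalent states have the same $K$, $\nu$ and $F$. A state supported on an affine subspace of $\mathbb F_2^n$ of dimension $d$ has $\nu\le d$.

On real pure inputs $\psi,\phi$, the protocol rDIPE [2,3] works as follows. The parties use Bell sampling to draw $N_1$ labels from $(p_\psi+p_\phi)/2$. For each label $v$, they each measure $P_v$ on $N_2$ copies and obtain empirical means $\alpha$ and $\beta$. The output $f$ is the average over the labels of
$$
G(\alpha,\beta)=\frac{2\alpha\beta}{\alpha^2+\beta^2},\qquad G(0,0):=0.
$$

**Proposition 1.** *Let $\psi,\phi$ be real pure states.*

*(i)* $\mathbb E\,(f-|\langle\psi|\phi\rangle|^2)^2\le 1/N_1+4(K(\psi)+K(\phi))/N_2$.

*(ii) If $\phi=\psi$, then $N_2(1-\mathbb Ef)\to K(\psi)-1$ as $N_2\to\infty$.*

*(iii) If $\phi=\psi$, then $1-\mathbb Ef\ge\frac1{32}F_\psi\big(\frac1{32N_2}\big)$ for every $N_2$.*

*Proof.* (i) Let $a,b$ be the true expectation values for a label. The label has probability $(a^2+b^2)/2^{n+1}$, so $G(a,b)$ averages to $|\langle\psi|\phi\rangle|^2$. In polar coordinates $G=\sin2\theta$, and $|\sin2\theta-\sin2\theta'|\le2|\sin(\theta-\theta')|$. Hence
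$$
|G(\alpha,\beta)-G(a,b)|\le\frac{2\,\|(\alpha-a,\beta-b)\|}{\sqrt{a^2+b^2}},
$$
which also holds when $\alpha=\beta=0$. The mean square of this difference is at most $8/(N_2(a^2+b^2))$. Averaging over labels bounds the squared bias by $4(K(\psi)+K(\phi))/N_2$. The variance of $f$ is at most $1/N_1$.

(ii) Away from the origin, $1-G=(\alpha-\beta)^2/(\alpha^2+\beta^2)$. The numerator has mean $2(1-a^2)/N_2$. For $a\neq0$, the denominator is within any fixed relative error of $2a^2$ except with probability exponentially small in $N_2$. Thus $N_2\,\mathbb E(1-G)\to(1-a^2)/a^2$, whose average under $p_\psi$ is $K(\psi)-1$.

(iii) Suppose $a^2\le1/(32N_2)$. A sign with mean $a$ and a fair sign have squared Bhattacharyya coefficient $(1+\sqrt{1-a^2})/2\ge1-a^2/2$. So the $N_2$ outcomes are within total variation distance $\sqrt{N_2a^2/2}\le1/8$ of fair signs. A sum of fair signs is positive with probability at least $1/4$. Therefore each of the events $\alpha>0$ and $\alpha<0$ has probability at least $1/8$, and $\mathbb P(\alpha\beta<0)\ge1/32$. On this last event $1-G\ge1$, while $1-G\ge0$ always. ∎

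By (ii), minimizing the leading-order bias of rDIPE on identical inputs is the same as minimizing $K$.

## III. The extremal family of states

We now state the main result. Write $|W_m\rangle=m^{-1/2}\sum_{i=1}^m|e_i\rangle$, where the $e_i$ are the unit vectors of $\mathbb F_2^m$. For $m\ge3$ this state has nullity $m-1$.

**Proposition 2.** *There is an absolute constant $\nu_0$ with the following property. Let $\psi$ be a pure state on any number of qubits with $\nu(\psi)\ge\nu_0$, and put $m=\nu(\psi)+1$.*

*(i) If $K(\psi)\le m(m-1)/4+m/3$, then $\psi$ is equivalent to $\sum_{i=1}^mc_i|e_i\rangle$ for some nonzero amplitudes $c_i$.*

*(ii) In all cases,*
$$
K(\psi)\ge\frac{m(m-1)}4+1-2^{-m}\binom m{\lfloor m/2\rfloor}.\tag{1}
$$
*Equality holds if and only if $m$ is even and $\psi$ is equivalent to $W_m$.*

Some threshold $\nu_0$ is necessary. Three copies of $\cos\frac\pi8|0\rangle+\sin\frac\pi8|1\rangle$ have $\nu=3$ and $K=27/8$, whereas $K(W_4)=29/8$.

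The proof uses the following decomposition.

**Definition 2.** A *$k$-block form with support $A\subseteq\mathbb F_2^{n-k}$* is an expression
$$
|\psi\rangle=\sum_{x\in A}|x\rangle\otimes|\phi_x\rangle
$$
with nonzero $k$-qubit vectors $\phi_x$. We write $r_A(u)$ for the number of ordered pairs in $A^2$ with sum $u$. We write $2^n\kappa(u)$ for the number of Pauli operators that have nonzero expectation and $X$-part $u$ on the first register. Thus $K(\psi)=\sum_u\kappa(u)$.

A pair of distinct points $x,y\in A$ is *isolated* if $r_A(x+y)=2$. It is *aligned* if $\phi_x$ and $\phi_y$ are multiples of stabilizer states with the same stabilizer group up to signs.

The next two lemmas are proved in Appendices A and D.

**Lemma 1.** *In any block form, $\kappa(u)\ge1/r_A(u)$ for all $u\in A+A$. If $\{x,y\}$ is isolated and not aligned, then $\kappa(x+y)\ge1/\sqrt2$.*

**Lemma 2.** *Let $K$ be sufficiently large. After a Clifford unitary, every pure state with $K(\psi)\le K$ has a $k$-block form with*
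$$
|A|\le\big(2+O(1/\log K)\big)\sqrt K,\qquad k=O(K^{1/4}\log^4K).
$$

We also need an elementary count. Let $B\subseteq A$ be affinely independent and let $x\in A\setminus B$. Call $b\in B$ *free for $x$* if $x+b$ has no other representation $x'+b'$ with $x'\in A$ and $b'\in B$.

Each $x'\in A\setminus B$ other than $x$ rules out at most two points $b$, since $x+x'$ determines the pair $\{b,b'\}$. All $x'\in B$ together rule out at most three, since $x$ is a sum of three points of $B$ in at most one way. Hence
$$
|\{b\in B: b\text{ is free for }x\}|\ge|B|-2|A\setminus B|-3.\tag{2}
$$

*Proof of Proposition 2.* All asymptotic notation refers to $m\to\infty$ and is uniform in $n$ and $\psi$. We prove (i) in three steps.

*Step 1: most blocks belong to one stabilizer basis.* Lemma 2 gives a block form with $k=o(m)$ and $|A|\le(1+o(1))m$. The nullity is at most $k$ plus the affine dimension of $A$. So $A$ contains an affinely independent set $B_0$ with $|B_0|=(1+o(1))m$ and $|A\setminus B_0|=o(m)$.

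Different pairs in $B_0$ have different sums. A pair in $B_0$ that is not isolated shares its sum with a pair meeting $A\setminus B_0$, and there are only $o(m^2)$ of those. Thus $B_0$ contains $(1+o(1))m^2/2$ isolated pairs.

By Lemma 1, each of them contributes at least $1/2$ to $K(\psi)$, and at least $1/\sqrt2$ unless it is aligned. Since $K(\psi)\le(1+o(1))m^2/4$, all but $o(m^2)$ of them are aligned. Some point is therefore aligned with every point of a set $B\subseteq B_0$ with $|A\setminus B|=o(m)$. Apply a Clifford unitary on the second register that turns all $\phi_b$, $b\in B$, into multiples of computational basis vectors.

*Step 2: the remaining blocks are sparse in that basis.* Let $A^*\subseteq\mathbb F_2^n$ be the full support of the resulting state, viewed as a $0$-block form. Write $A^*=B^*\cup E$. Here $B^*$ contains one point $b^*$ above each $b\in B$, and $E$ consists of the points above $A\setminus B$. We claim that $|E|=o(m)$, and may assume $E\neq\emptyset$.

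Let $D$ be the set of sums $y+b^*$ with $y\in E$ and $b$ free for the first component of $y$. By freeness these sums are distinct and lie outside $B^*+B^*$. Equation (2) gives $|D|\ge m|E|/2$. Every representation of a point of $D$ in $A^*$ has a summand in $E$. By Lemma 1 and the Cauchy–Schwarz inequality, $D$ contributes to $K(\psi)$ at least
$$
\sum_{u\in D}\frac1{r_{A^*}(u)}\ge\frac{|D|^2}{|E|^2+2|E||B|}\ge\frac{m^2}4\cdot\frac{|E|}{|E|+2|B|}.
$$
Isolated pairs in $B$ lift to isolated pairs in $B^*$, and these already contribute $(1-o(1))m^2/4$. The last fraction is therefore $o(1)$, which proves the claim.

*Step 3: the support is affinely independent.* We now have $|A^*|\le(1+o(1))m$. Let $d\ge m-1$ be the affine dimension of $A^*$, and let $B'\subseteq A^*$ be an affine basis. Then $e:=|A^*\setminus B'|=o(m)$.

Consider the pairs inside $B'$, together with the pairs $\{x,b\}$ in which $x\in A^*\setminus B'$ and $b\in B'$ is free for $x$. Their sums are all distinct. At most $e^2/2$ of these sums are also represented by a pair outside $B'$. At most $3e$ sums of pairs inside $B'$ are also represented by a pair with exactly one point in $B'$. No other coincidence is possible. By Eq. (2), the number of isolated pairs is at least
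$$
\binom{d+1}2+e(d-2e-2)-3e-\frac{e^2}2\ge\binom{d+1}2+e(d-3e-5).
$$
Each contributes at least $1/2$. If $e\ge1$ or $d\ge m$, this gives $K(\psi)\ge m(m-1)/4+(1-o(1))m/2$, contrary to the hypothesis.

So $A^*$ consists of $m$ affinely independent points. Appending a qubit in the state $|1\rangle$ makes them linearly independent, and a CNOT circuit maps them to $e_1,\dots,e_m$. This proves (i).

For (ii), part (i) lets us assume $\psi=\sum_ic_i|e_i\rangle$, since otherwise Eq. (1) holds strictly. Half of the Pauli operators with $X$-part $e_i+e_j$ have expectation $\pm2\,\mathrm{Re}(\bar c_ic_j)$, and the other half have $\pm2\,\mathrm{Im}(\bar c_ic_j)$. These operators contribute at least $m(m-1)/4$ in total. Equality holds exactly when every $\bar c_ic_j$ is real or imaginary.

The only other contribution comes from the operators $Z^z$, with expectations $\sum_i(-1)^{z_i}|c_i|^2$. As in Erdős's solution of the Littlewood–Offord problem [16], the sets $z\subseteq\{1,\dots,m\}$ for which this sum vanishes form an antichain. By Sperner's theorem an antichain has at most $\binom m{\lfloor m/2\rfloor}$ members, with equality only for a full middle layer. This proves Eq. (1).

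Our antichain is closed under complements. It is therefore a full middle layer exactly when $m$ is even and all $|c_i|$ are equal. If moreover all $\bar c_ic_j$ are real or imaginary, powers of the Clifford phase gate remove the relative phases and leave $W_m$. ∎

The efficiency proof of Ref. [3] rests on the smallest nonzero expectation value, $\gamma(\psi)=\min\{|a_v|:a_v\ne0\}$. The same states are optimal for this quantity.

**Proposition 3.** *If $\psi$ is pure and $m=\nu(\psi)+1>\nu_0$, then $\gamma(\psi)\le2/m$. Equality holds if and only if $m$ is even and $\psi$ is equivalent to $W_m$.*

*Proof.* Suppose $\gamma(\psi)\ge2/m$. Normalization of $p_\psi$ gives $K(\psi)\le m^2/4=m(m-1)/4+m/4$, so Proposition 2(i) applies. For all $i\ne j$ we get
$$
2/m\le\gamma(\psi)\le2|c_ic_j|\le|c_i|^2+|c_j|^2.
$$
The right side averages to $2/m$ over pairs, so equality holds throughout. Hence all $|c_i|$ are equal and all $\bar c_ic_j$ are real or imaginary. The state is equivalent to $W_m$. Its diagonal expectations are $1-2|z|/m$, so $\gamma(W_m)$ is $2/m$ for even $m$ and $1/m$ for odd $m$. ∎

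## IV. Robustness

Both $K$ and $\nu$ can jump under small perturbations, and a protocol run at fixed accuracy can ignore a small part of the Pauli distribution. The next result shows that the exponent in Proposition 2 is unaffected.

**Proposition 4.** *Let $\psi$ be pure, $K\ge1$ and $\epsilon>0$. Suppose a set $S$ of at most $2^nK$ labels has $p_\psi(S)\ge1-\epsilon$. Then $\psi$ has fidelity at least $1-69\sqrt\epsilon$ with a pure state of nullity at most $C\sqrt K/\epsilon^2$.*

*Proof.* We may assume $69\sqrt\epsilon<1$. Let $\mu(x)=|\psi(x)|^2$, and let $\lambda$ be the law of $x+y$ for independent $x,y\sim\mu$. By Lemma 4 in Appendix B, after a Clifford unitary there are sets $A,U$ of size at most $(2K)^{C_0}$ with $\mu(A),\lambda(U)\ge1-31\epsilon$.

We first show that, except with probability $5\epsilon$,
$$
\lambda(x+y)\ge\epsilon K^{-1/2}\sqrt{\mu(x)\mu(y)}.\tag{3}
$$
For each $u$ with $\lambda(u)>0$, put $g_u(x)=\overline{\psi(x+u)}\,\psi(x)$. Then $\|g_u\|^2=\lambda(u)$, and its unitary Walsh–Hadamard transform satisfies $|\hat g_u(z)|^2=p_\psi(u,z)$. Define
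$$
S_u=\{z:(u,z)\in S\},\qquad s(u)=2^{-n}|S_u|,\qquad E_u=\{x:|g_u(x)|^2>\lambda(u)s(u)/\epsilon\}.
$$
We have $|E_u|s(u)\le\epsilon$. As in the uncertainty principle of Donoho and Stark [17], the $E_u\times S_u$ submatrix of the transform has Frobenius norm at most $\sqrt\epsilon$. Therefore
$$
\|1_{E_u}g_u\|^2\le2\epsilon\lambda(u)+2\|1_{S_u^c}\hat g_u\|^2.
$$
Summing over $u$ gives $\mathbb P(x\in E_{x+y})\le4\epsilon$. Since $\sum_us(u)\le K$, the event $s(x+y)>K\lambda(x+y)/\epsilon$ has probability at most $\epsilon$. Outside these two events, Eq. (3) holds.

Call $(x,y)$ *good* if Eq. (3) holds, $x\in A$ and $x+y\in U$. A pair fails to be good with probability at most $67\epsilon$. Let $Y$ be the set of $y$ such that
$$
\mathbb P_x\big(\mu(x)\le\mu(y)\big)\ge2\sqrt\epsilon,\qquad\mathbb P_x\big((x,y)\text{ is not good}\big)\le\sqrt\epsilon.
$$
The first condition fails on mass at most $2\sqrt\epsilon$. By Markov's inequality the second fails on mass at most $67\sqrt\epsilon$. Thus $\mu(Y)\ge1-69\sqrt\epsilon$.

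Let $\pi$ be the probability distribution proportional to $\mu1_A+\lambda1_U$. Its normalizing constant is at most $2$, and its entropy is $\mathsf H(\pi)=O(\log2K)$. For $y\in Y$, the points $x$ with $(x,y)$ good and $\mu(x)\le\mu(y)$ have mass at least $\sqrt\epsilon$. Each of them has $\lambda(x+y)\ge\epsilon K^{-1/2}\mu(x)$. Hence
$$
\sum_x\sqrt{\pi(x)\pi(x+y)}\ge\tfrac12\epsilon K^{-1/4}.
$$

Let $d=\dim\operatorname{span}Y$ and suppose $d\ge2\sqrt K$. Summing over a basis chosen from $Y$ and applying Lemma 5(ii) in Appendix C gives
$$
\tfrac12d\,\epsilon K^{-1/4}\le2\sqrt d\left(1+\frac{2\mathsf H(\pi)}{\log d}\right)=O(\sqrt d).
$$
So in every case $d\le C\sqrt K/\epsilon^2$. The normalized restriction of $\psi$ to $\operatorname{span}Y$ has nullity at most $d$ and fidelity at least $\mu(Y)$ with $\psi$. ∎

The order $\sqrt\epsilon$ of the infidelity cannot be improved. Take
$$
|\psi\rangle=\sqrt{1-\delta}\,|0^n\rangle+\sqrt\delta\,|W_n\rangle
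$$
with fixed $0<\delta\le1/2$ and large $n$. The labels whose $X$-part has weight at most one satisfy the hypothesis with $K=n+1$ and $\epsilon=\delta^2$. If a state has fidelity at least $1-\delta/8$ with $\psi$, each of its stabilizers has $|a_v|\ge1-\delta/4$ in $\psi$. Only the operators $Z^z$ with $|z|\le n/8$ qualify, and there are at most $2^{0.55n}$ of them. So at infidelity $\sqrt\epsilon/8$, nullity of order $K$ is needed.

Proposition 4 also applies to the stabilizer norm $\mathcal D=2^{-n}\sum_v|a_v|$. The set $S=\{v:|a_v|>\epsilon/\mathcal D\}$ satisfies its hypothesis with $K=\mathcal D^2/\epsilon$, for $0<\epsilon\le1$. Every pure state is therefore within infidelity $69\sqrt\epsilon$ of a state of nullity $O(\mathcal D/\epsilon^{5/2})$.

## V. Lower bound on required resources

We now return to rDIPE and allow preparation errors. For a mixed state $\rho$, the distribution $p_\rho(v)$ is proportional to $\operatorname{tr}(\rho P_v)^2$, and $F_\rho$ is defined as before. On identical inputs the purity factors in the estimator of Ref. [3] cancel. The output is again an average of $G$, and its target value is $1$.

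**Proposition 5.** *Let $\psi$ be a real pure state, $0<\epsilon<1$, and $\|\rho-|\psi\rangle\langle\psi|\|_1\le\epsilon$. Suppose that rDIPE on inputs $\rho,\rho$, with some parameters $N_1,N_2$, satisfies $\mathbb P(|f-1|>\epsilon)\le\epsilon$. Then $\psi$ has fidelity at least $1-C\sqrt\epsilon$ with a pure state of nullity at most $C\sqrt{N_2}/\epsilon^2$.*

*Proof.* We use two continuity bounds from Ref. [3] (Appendix D and Lemma 3 there). Under our hypothesis, the Bell distribution of $\rho$ is within total variation distance $3\epsilon$ of $p_\rho$, and $F_\psi(t)\le F_\rho(2t)+4\epsilon$ for all $t$.

Since $|f|\le1$, we have $1-\mathbb Ef\le3\epsilon$. By the proof of Proposition 1(iii), a Bell sample has squared expectation at most $1/(32N_2)$ with probability at most $96\epsilon$. The continuity bounds then give $F_\psi(1/(64N_2))\le103\epsilon$. The set $S=\{v:a_v^2>1/(64N_2)\}$ has at most $64N_2\,2^n$ elements, so Proposition 4 applies. ∎

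To read this as a lower bound, fix $\delta>0$ and then a sufficiently small error $\epsilon$. Every real pure state at infidelity at least $\delta$ from all states of nullity below $\nu$ requires $N_2=\Omega(\nu^2)$.

The family CW attains this bound. The counting argument in Proposition 3 of Ref. [3] shows, for large $n$, that every pure state at infidelity below $1/64$ from a member of CW has nullity above $n/4$. Thus $N_2=\Omega(n^2)$ is necessary. Conversely, $K(W_n)\le n(n-1)/4+1$. By Proposition 1(i) and Markov's inequality, $N_1=O(1)$ and $N_2=O(n^2)$ suffice for any two members of CW.

At a sufficiently small fixed error, rDIPE therefore has copy complexity $\Theta(n^2)$ on CW. The analysis in Ref. [3] gives $O(n^4)$.

## VI. Conclusions

At large odd nullity, the Clifford orbit of the $W$ state is, up to ancillas, the unique minimizer of the normalized Pauli rank and the unique maximizer of the smallest nonzero Pauli expectation. At small fixed error, no family of real pure states improves on the quadratic relation that CW achieves between approximate nullity and the cost of rDIPE.

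We have not determined the smallest $\nu_0$ or the best constant in Proposition 4. It would also be interesting to know whether $T$ count obeys a similar law. At constant error, both $W$ states [18] and generic states [19] can be prepared with $\tilde O(\sqrt K)$ $T$ gates. Our proofs do not give this bound for all states.

## Appendix A: Counting Pauli operators

Purity enters through the swap symmetry of two copies.

**Lemma 3.** *Let $\phi,\phi'$ be $n$-qubit vectors and $c_v=\langle\phi'|P_v|\phi\rangle$. Fix $w$ and put $g(v)=c_vc_{v+w}$.*

*(i) If $g\ne0$, then $g$ has at least $2^n$ nonzero entries.*

*(ii) If $|E|\le2^{n-1}$, then $\|g\|^2\le5\|1_{E^c}g\|^2$.*

*Proof.* Right multiplication by $\mathrm{SWAP}=2^{-n}\sum_tP_t\otimes P_t$ is a Hilbert–Schmidt isometry. It preserves the span of the operators $P_v\otimes P_{v+w}$, and all its matrix entries in this basis have modulus $2^{-n}$. Since $\mathrm{SWAP}$ fixes $\phi\otimes\phi$, we obtain $g=Mg$ for a unitary matrix $M$ with entries of modulus $2^{-n}$.

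Thus $\|g\|_\infty\le2^{-n}|\operatorname{supp}g|\,\|g\|_\infty$, which is (i). The $E\times E$ submatrix of $M$ has norm at most $2^{-n}|E|\le1/2$. So $\|1_Eg\|\le\frac12\|1_Eg\|+\|1_{E^c}g\|$, which gives (ii). ∎

*Proof of Lemma 1.* The Pauli operators counted by $\kappa(u)$ are exactly those that appear in the Pauli expansion of
$$
R_u=\sum_{x\in A\cap(A+u)}|x\rangle\langle x+u|\otimes|\phi_x\rangle\langle\phi_{x+u}|.
$$
This operator has rank $r_A(u)$. Hence $|\operatorname{tr}(P_vR_u)|^2\le\|R_u\|_1^2\le r_A(u)\|R_u\|_2^2$. Since $\sum_v|\operatorname{tr}(P_vR_u)|^2=2^n\|R_u\|_2^2$, the first claim follows.

Now let $\{x,y\}$ be isolated, and put $c_v=\langle\phi_y|P_v|\phi_x\rangle$ and $S=\{v:c_v\ne0\}$. If $Q$ is a Pauli operator on the first register with $X$-part $x+y$, then $Q\otimes P_v$ has expectation $2\,\mathrm{Re}(\langle y|Q|x\rangle c_v)$. The phase $\langle y|Q|x\rangle$ is real for half of these $Q$ and imaginary for the other half. Therefore $\kappa(x+y)\ge|S|/2^{k+1}$.

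Suppose $\kappa(x+y)<1/\sqrt2$, so that $|S|<\sqrt2\cdot2^k$. By Lemma 3(i), every $w\in S+S$ has $|S\cap(S+w)|\ge2^k>|S|/2$. This has two consequences. First, $|S+S|\le|S|^2/2^k<2^{k+1}$. Second, for $w,w'\in S+S$ some $v\in S$ has both $v+w$ and $v+w'$ in $S$, so $w+w'\in S+S$.

Thus $S+S$ is a subgroup of order at most $2^k$, and $|S|\le2^k$. After normalizing the two vectors, $\sum_v|c_v|^2=2^k$ and $|c_v|\le1$. So $|S|=2^k$, and $P_v\phi_x\propto\phi_y$ for every $v\in S$. The $2^k$ operators labelled by $S+S$ then stabilize both vectors up to signs, and the pair is aligned. ∎

## Appendix B: A sparse stabilizer basis

We use the following result.

**Theorem 1** (Gowers, Green, Manners and Tao [11]). *If $S\subseteq\mathbb F_2^N$ is nonempty and $|S+S|\le L|S|$, then $S$ is covered by at most $2L^{12}$ cosets of a subgroup $H$ with $|H|\le|S|$.*

Applying this theorem to Pauli labels is the strategy of Refs. [8–10]. Lemma 3 allows us to retain nearly all of the Pauli distribution when doing so. The intermediate step is the standard path count from the Balog–Szemerédi–Gowers theorem [20].

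**Lemma 4.** *Let $\psi$ be pure, $K\ge1$ and $0\le\epsilon\le1/62$. Suppose $|S|\le2^nK$ and $p_\psi(S)\ge1-\epsilon$. After a Clifford unitary, let $\mu(x)=|\psi(x)|^2$ and $\lambda=\mu*\mu$. The unitary can be chosen so that some sets $A,U\subseteq\mathbb F_2^n$ of size at most $(2K)^{C_0}$ satisfy $\mu(A),\lambda(U)\ge1-31\epsilon$.*

*Proof.* Write $p=p_\psi$, and let
$$
T=\{w:|S\cap(S+w)|>2^{n-1}\}.
$$
Then $|T|\le2K^2\,2^n$. Draw $v,v'$ independently from $p$. For $w\notin T$, Lemma 3(ii) with $E=S\cap(S+w)$ gives
$$
\mathbb P(v+v'=w)\le5\,\mathbb P\big(v+v'=w\text{ and }\{v,v'\}\not\subseteq S\big).
$$
Summing over $w$ shows that $\mathbb P(v+v'\notin T)\le10\epsilon$.

Let $S'=\{v\in S:\mathbb P_{v'}(v+v'\notin T)\le1/3\}$. Then $p(S')\ge1-31\epsilon\ge1/2$. Since $p\le2^{-n}$, we have $|S'|\ge2^{n-1}$. For the same reason, any $v_1,v_2\in S'$ admit at least $2^n/3$ labels $v'$ with both $v_1+v'$ and $v_2+v'$ in $T$. Each point of $S'+S'$ thus has at least $2^n/3$ representations in $T+T$, and
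$$
|S'+S'|\le3|T|^2/2^n\le24K^4|S'|.
$$

By Theorem 1, at most $J=2(24K^4)^{12}$ cosets of a subgroup $H$ with $|H|\le2^nK$ cover $S'$. One of them has mass at least $1/(2J)$. The symplectic Fourier coefficients of $p$ are the nonnegative numbers $a_t^2$, so no coset of $H$ has more mass than $H$. Hence $p(H)\ge1/(2J)$.

By symplectic Gram–Schmidt, a Clifford unitary maps $H$ to the group generated by $X_1,\dots,X_j$ and $Z_1,\dots,Z_l$, for some $j\le l$. The reduced state on $l$ qubits has purity at most one, so $p(H)\le2^{l-n}$. It follows that $2^j=|H|/2^l\le2JK$.

The set $U$ of $X$-parts of $S'$ therefore has at most $2J^2K$ elements. By Parseval's identity, the $X$-part of a sample from $p$ has law $\lambda$. So $\lambda(U)\ge1-31\epsilon$. Since $\lambda(U)=\mathbb E_{y\sim\mu}\,\mu(U+y)$, some translate of $U$ serves as $A$. ∎

## Appendix C: Two inequalities on the hypercube

Part (i) below is the entropy form of the edge-isoperimetric inequality, familiar from two-query locally decodable codes [21]. Part (ii) is a coarse version of the eigenvalue bounds for small subgraphs of the cube in Ref. [22]. We give a common proof.

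**Lemma 5.** *Let $\pi$ be a probability distribution on a finite vector space over $\mathbb F_2$, with entropy $\mathsf H(\pi)$. Let $y_1,\dots,y_d$ be linearly independent.*

*(i)* $\sum_i\sum_x\min\{\pi(x),\pi(x+y_i)\}\le2\mathsf H(\pi)$.

*(ii) For $d\ge2$,* $\sum_i\sum_x\sqrt{\pi(x)\pi(x+y_i)}\le2\sqrt d\,\big(1+2\mathsf H(\pi)/\log d\big)$.

*Proof.* Choose coordinates with $y_i=e_i$. On each edge $\{x,x+e_i\}$ with $i\le d$, let $\pi_-\le\pi_+$ be the two values of $\pi$. Discard edges with $\pi_-=0$ and put $R=\pi_+/\pi_-$. For $X\sim\pi$, the chain rule gives
$$
\mathsf H(\pi)\ge\sum_{i\le d}\mathsf H(X_i\mid X_{\ne i})\ge\sum_{\rm edges}\pi_-\log(1+R).
$$
Since $\log(1+R)\ge1$, this proves (i).

The sum in (ii) equals $2\sum_{\rm edges}\pi_-\sqrt R$. If $R\le d$, then
$$
\log d\le\log(1+R)\,\big(1+\log(d/R)\big)\le2\sqrt{d/R}\,\log(1+R).
$$
Over these edges, $\pi_-\sqrt R$ sums to at most $2\sqrt d\,\mathsf H(\pi)/\log d$. On the remaining edges $\pi_-\sqrt R\le\pi_+/\sqrt d$, and this sums to at most $\sqrt d$. ∎

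## Appendix D: Existence of a small block form

An *additive quadruple* of $A$ is an element of $A^4$ whose entries sum to zero. The next lemma finds a small subspace modulo which few quadruples remain nontrivial. Its central device, taking a quotient by random points to turn triples into pairs, comes from Ref. [15].

**Lemma 6.** *Let $A\subseteq\mathbb F_2^N$, $h=\log|A|\ge1$ and $0<\tau<1$. There is a subspace $V$ with $\dim V\le10h/\tau$ such that at most $6\tau^2|A|^3$ additive quadruples of $A$ meet four distinct cosets of $V$.*

*Proof.* Call $u$ *popular* if $r_A(u)>\tau|A|$. By Lemma 5(i), the popular vectors span a space $V_0$ of dimension at most $2h/\tau$.

For $x\in A$, let $\mathcal T_x$ be the set of triples $(y,z,w)\in A^3$ with sum $x$ such that none of $x+y$, $x+z$, $x+w$ is popular. A given point occupies a given position in at most $\tau|A|$ of these triples. Call $x$ *rich* if $|\mathcal T_x|\ge4\tau^2|A|^2$. We show that the rich points span a small space.

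Fix a rich $x$. Draw $z_1,z_2,\dots$ independently and uniformly from $A$, and build a set $M$ starting from $\emptyset$. At step $j$, add all pairs $\{y,w\}$ with $(y,z_j,w)\in\mathcal T_x$ and $y,w\notin M$. These pairs are disjoint, because they are orbits of translation by $x+z_j$. Stop once $|M|\ge\tau|A|$.

Before stopping, at most $2\tau^2|A|^2$ triples have $y$ or $w$ in $M$. Each step therefore adds at least $2\tau^2|A|$ points in conditional expectation. No step adds more than $\tau|A|$ points, so the final size is at most $2\tau|A|$. The expected number of steps is thus at most $1/\tau$. With probability at least $1/2$, the process stops within $\lceil2/\tau\rceil$ steps.

Take $\lfloor h\rfloor+1$ independent sequences of this length. By a union bound, for some outcome every rich $x$ stops on at least one of them. Let $V_1$ be the span of all their entries. Then $\dim V_1\le6h/\tau$.

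Let $\pi$ be the image in $\mathbb F_2^N/V_1$ of the uniform distribution on $A$. For each rich $x$, at least $\tau|A|$ points of $A$ are matched in disjoint pairs whose sums lie in $x+V_1$. Consequently
$$
\sum_c\min\{\pi(c),\pi(c+x)\}\ge\tau.
$$
By Lemma 5(i), the rich points span at most $2h/\tau$ dimensions modulo $V_1$.

Let $V$ be spanned by $V_0$, $V_1$ and the rich points, so that $\dim V\le10h/\tau$. Consider an additive quadruple meeting four distinct cosets of $V$. None of its pairwise sums is popular. At least three of its entries lie outside $V$ and so are not rich. For each such entry $x$, the other three entries form a triple in $\mathcal T_x$. The number of these quadruples is therefore at most $\frac43|A|\cdot4\tau^2|A|^2\le6\tau^2|A|^3$. ∎

*Proof of Lemma 2.* Put $\eta=1/\log K$, which we may assume is at most $1/100$, and put $\tau^2=\eta/\sqrt K$. Lemma 4 with $\epsilon=0$ gives a $0$-block form with $\log|A|=O(\log K)$.

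Given a $k$-block form and a subspace $V\subseteq\mathbb F_2^{n-k}$, a CNOT circuit moves $V$ into the second register. The result is a $(k+\dim V)$-block form whose support is the image $A/V$ of $A$ in the quotient.

We iterate as follows. If $|A|<1/\eta$, stop. Otherwise take $V$ from Lemma 6. If $|A/V|<(1-\eta)|A|$, pass to the quotient and repeat, and otherwise stop. There are $O(\eta^{-1}\log K)$ rounds, and each increases $k$ by $O(\tau^{-1}\log K)$. This gives the stated bound on $k$.

It remains to bound $|A|$ when $|A|\ge1/\eta$ and $|A/V|\ge(1-\eta)|A|$. Let $s$ be the number of points of $A$ that are alone in their coset of $V$. Then $s\ge(1-2\eta)|A|$, so $s(s-1)\ge(1-3\eta)^2|A|^2$.

Let $x\ne y$ be two such points. Every representation $x+y=z+w$ other than $(x,y)$ and $(y,x)$ gives a quadruple meeting four distinct cosets. The average $\bar r$ of $r_A(x+y)$ over these $s(s-1)$ ordered pairs therefore satisfies
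$$
\bar r\le2+\frac{6\tau^2|A|^3}{s(s-1)}\le2+7\tau^2|A|.
$$
By Lemma 1 and convexity,
$$
K\ge\sum_{u\in A+A}\frac1{r_A(u)}=\sum_{x,y\in A}\frac1{r_A(x+y)^2}\ge\frac{s(s-1)}{\bar r^2}.
$$
Taking square roots gives $(1-3\eta)|A|\le2\sqrt K+7\eta|A|$. Hence $|A|\le2\sqrt K/(1-10\eta)$. ∎
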